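# Basis Voting with an Unknown Basis: A Sharp Quota for Spatial Confounding Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis voting estimates the effect of a smooth spatial exposure in the presence of a rougher unmeasured confounder. It requires the confounder to have vanishing coefficients in the analyst's basis, and an arbitrarily small change of basis can remove all of them. We determine what is possible when the basis is unknown. Suppose that the exposure, in dimension $D$, has an independent Gaussian component of smoothness $\nu$. Suppose also that the confounder vanishes at order $d^\kappa$ of the first $d$ frequencies of a Fourier basis multiplied by an unknown weight of smoothness $\gamma$. We show that the effect is consistently estimable if
$$\kappa>\kappa^*=\frac{2\nu+D}{2\gamma+D},$$
and that it is not if $\kappa<\kappa^*$, even from complete noiseless maps. Above the threshold we find the minimax rate up to a logarithmic factor. The estimator does not use the weight, the valid frequencies or their number. It comes with a confidence interval that covers for every confounder, including those with no valid frequencies, and shrinks at the same rate when the quota is met. When a positive fraction of the basis functions is valid, we also allow general bases and an unknown deformation of space. In that case it suffices that the basis be smoother than the exposure. The confounder may be arbitrarily rough.

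## 1 Introduction

Regressions of a spatial outcome on a spatial exposure are biased when an unmeasured spatial variable affects both. This is the problem of *spatial confounding* (Clayton et al., 1993). With one map of each variable, the effect can be separated from the confounder only through structural assumptions.

Most such assumptions concern scale. Paciorek (2010) related the bias of spatial regression to the relative scales of exposure and confounder. Keller and Szpiro (2020), Dupont et al. (2022), Guan et al. (2023) and Gilbert et al. (2025) use fine-scale or non-spatial variation in the exposure. For Matérn-type fields the limits of this approach are known: the effect cannot be estimated on a fixed domain once the exposure is more than $D/2$ orders smoother than the confounder (Datta and Stein, 2025; Huang, 2026).

Burman et al. (2025) proposed a way past this limit. Each function in a spatial basis supplies an estimate of the effect. A function is *valid* if it is orthogonal to the confounder, and the mode of the estimates is consistent if the valid functions form the largest group that agree. This method, *basis voting*, adapts the plurality rule for invalid instruments (Hartwig et al., 2017; Guo et al., 2018). Schur and Peters (2024) use a related sparsity assumption for time series. Confidence intervals are available under plurality assumptions for a given set of candidates (Guo, 2023; Burman et al., 2026).

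All of these voting guarantees take the candidates as given. A spatial basis, however, is a modelling choice, and validity is very sensitive to it. Let $V$ contain only frequencies whose first coordinate is even, so that half of the Fourier basis is valid. Let its effect on the outcome vary slightly over the region:
$$U(s)=\{1+\varepsilon\cos(2\pi s_1)\}V(s).$$
At each formerly valid frequency, the coefficient of $U$ is $\varepsilon/2$ times the sum of two adjacent coefficients of $V$. In general no valid frequency remains. If $V$ is rougher than the exposure, the bias of a typical vote grows with its frequency. Burman et al. (2025) report robustness to the choice of basis in simulations, but their theory needs exact zeros in the working basis.

One could search for a basis in which the votes agree, but a search can also manufacture agreement. For any proposed effect, an orthonormal basis that starts with the normalized residual makes every other coefficient of that residual vanish. The question is how many votes must agree before the result of a search can be believed.

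We answer this question for a Fourier basis with an unknown smooth weight. The required number among the first $d$ frequencies is $d^{\kappa^*}$, and we find the minimax exponent above this quota (Theorems 2 and 3). As the family of bases becomes smoother, $\kappa^*$ tends to zero, in line with the observation of Burman et al. (2025) that two votes can suffice in a known basis. When the weight is only as smooth as the exposure, $\kappa^*$ reaches one.

A second contribution is inference that assumes no voting rule. If the exposure has an independent Gaussian component, of any finite smoothness, observed agreement among the votes bounds the distance to the true effect for every confounder (Theorems 1 and 4). We use this to treat parametric families of bases and nonparametric deformations of Fourier, cosine and wavelet bases (Corollary 1 and Theorem 5).

Unknown gains and unknown sparsity bases also occur in blind calibration and blind compressed sensing (Gleichman and Eldar, 2011; Gribonval et al., 2012; Li et al., 2016). The goal there is to recover finite-dimensional signals, usually from several snapshots. Here there is one snapshot, almost all coefficients of the confounder may be nonzero, and the weight need not be identifiable.

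Section 2 gives the model. Section 3 presents the estimator and Section 4 the lower bounds. Section 5 treats other families of bases, and Section 6 discusses limitations. Proofs are in the supplementary material.

## 2 Problem Setup and Assumptions

Let $\mathcal D=[0,1]^D$ with $D\ge2$, and fix $B\ge2$. The locations $S_1,\dots,S_n$ are i.i.d., independent of the spatial fields, with a density satisfying $1/B\le f_S\le B$. We observe $S_i$, $X(S_i)$ and
$$Y_i=\beta X(S_i)+U(S_i)+\epsilon_i. \tag{1}$$
The fields $X$ and $U$ are continuous and may be random. Given the fields and locations, the errors are independent, with mean zero and variance at most $\sigma^2$, where $\sigma>0$. Write
$$\langle f,g\rangle=\int_{\mathcal D}f\bar g f_S,\qquad \langle f,g\rangle_n=\frac1n\sum_{i=1}^n f(S_i)\overline{g(S_i)},\qquad \|f\|_n^2=\langle f,f\rangle_n .$$
For $j\in\mathbb Z^D$, let $e_j(s)=\exp(2\pi\mathrm i\,j\cdot s)$ and $|j|=\max_i|j_i|$.

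**Assumption 1 (Independent exposure variation).** For some $\nu,\tau>0$, we have $X=X_0+Z$, where $Z$ is independent of $X_0$, $U$, the locations and the errors jointly, and
$$Z=\tau\sum_{j\in\mathbb Z^D}(1\vee|j|)^{-\nu-D/2}\xi_je_j. \tag{2}$$
Here $\xi_0$ is standard normal, and the other $\xi_j$ are standard complex normal. They are independent apart from the constraint $\xi_{-j}=\bar\xi_j$.

The component $X_0$ may depend on $U$ in any way, and neither has to be periodic. The assumption holds whenever the exposure contains an independent Matérn field of smoothness $\nu$. Indeed, the reproducing kernel Hilbert space of (2) embeds continuously in that of the Matérn field, which is $H^{\nu+D/2}(\mathcal D)$. For small $\tau$ the difference of the two covariances is therefore a covariance, and the corresponding field can be put in $X_0$.

Burman et al. (2025) treat $X$ as fixed and assume that no false effect attracts a larger group of votes. We use Assumption 1 in place of that condition. On its own it does not identify $\beta$.

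Next fix $\gamma>D/2$, and define the class of weights
$$\mathcal V=\{v:\ \|v\|_{H^\gamma(\mathcal D)}\le B,\ \ 1/2\le v\le2\},$$
with the Sobolev norm normalized so that $\|1\|_{H^\gamma}=1$. Each $v\in\mathcal V$ gives a Riesz basis $\{ve_j\}$. Let $J_m$ be the set of nonzero $j$ with $|j|\le2^m$ whose first nonzero coordinate is positive, and let $d_m=|J_m|\asymp2^{mD}$. A voter is a frequency in $J_m$, that is, a sine–cosine pair.

**Assumption 2 (Quota in an unknown basis).** For some $p,\kappa\in(0,1]$, the following holds almost surely. We have $\int U^2\le1$, and there is a $v\in\mathcal V$ such that
$$\big|\{j\in J_m:\langle U,ve_j\rangle=0\}\big|\ \ge\ q_m:=\lfloor p\,d_m^\kappa\rfloor\qquad\text{for all }m\ge1.$$

The weight and the valid frequencies may depend on $U$, and the valid frequencies may be scattered arbitrarily. For $\kappa<1$ their share may tend to zero. No smoothness bound is placed on $U$.

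The weight can represent a spatially varying effect or variance of the confounder. It can also represent an unknown sampling density, since $\{f_S^{-1/2}e_j\}$ is orthonormal for $\langle\cdot,\cdot\rangle$. Under uniform sampling, $v=1$ gives the known Fourier basis. Smooth confounders are included too: if $U$ is close to $1/2$ in $H^\gamma$, then $v=1/(2U)$ makes every frequency valid.

Let $\mathcal P$ be the set of all laws satisfying (1) and Assumptions 1 and 2, for fixed $(D,B,\sigma,\tau,\nu,\gamma,p,\kappa)$ and any $\beta\in\mathbb R$. Define
$$\kappa^*=\frac{2\nu+D}{2\gamma+D},\qquad \rho=\frac{\kappa(2\gamma+D)-(2\nu+D)}{2(2\kappa\gamma+D)}. \tag{3}$$

## 3 Voting over Bases

A value $b$ is well supported if many coefficients of $Y-bX$ are small in some basis. For a vector $f$ of values at the locations, set
$$T_{m,k}(f)=\inf_{v\in\mathcal V}\ \big\{k\text{-th smallest of }|\langle f,ve_j\rangle_n|,\ j\in J_m\big\}.$$
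For a single basis this is a least-quantile criterion in the sense of Rousseeuw (1984). Call $(m,k)$ *admissible* if
$$\log^2n\le k\le d_m\le n/\log^2n,\qquad k^{1+2\gamma/D}\ge d_m\log^2n. \tag{4}$$
With $\tau_m=2^{-m(\nu+D/2)}$, define
$$r_n(b)=\min_{(m,k)\text{ admissible}}\ \frac{\sqrt{d_m}\,T_{m,k}(Y-bX)+k^{-\gamma/D}\|Y-bX\|_n}{\tau_m\sqrt k}. \tag{5}$$
The first term in the numerator measures disagreement among the best $k$ voters. The second is the price of searching over weights. Let $\hat\beta_n$ be any measurable choice with $r_n(\hat\beta_n)\le\inf_b r_n(b)+1/n$. It does not use $p$, $\kappa$, $\sigma$, $\tau$ or $f_S$.

The first theorem shows that $r_n(b)$ bounds the error of every proposed effect.

**Theorem 1.** *There are constants $C_*$ and $n_0$, depending only on $(D,\gamma,B)$, such that under Assumption 1 alone, for $n\ge n_0$,*
$$\mathbb P\big\{|b-\beta|\le C_*r_n(b)/\tau\ \text{ for all }b\in\mathbb R\big\}\ge1-1/n.$$
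*In particular, the interval $\hat\beta_n\pm C_*r_n(\hat\beta_n)/\tau$ has coverage at least $1-1/n$ for every confounder.*

Assumption 2 is needed only to make this interval short.

**Theorem 2.** *Suppose $\kappa>\kappa^*$. There is a constant $C$ such that, for all large $n$ and all $x>0$,*
$$\sup_{\mathcal P}\mathbb E\,r_n(\hat\beta_n)^2\le Cn^{-2\rho},\qquad \sup_{\mathcal P}\mathbb P\big(|\hat\beta_n-\beta|>xn^{-\rho}\big)\le Cx^{-2}+n^{-1}.$$

The threshold has a simple interpretation. On $k$ of the first $d$ frequencies, a false effect leaves a signal of Euclidean size about $|b-\beta|\sqrt k\,d^{-\nu/D-1/2}$. A weight of smoothness $\gamma$ can move $k$ suitable coefficients of a rough field by about $k^{-\gamma/D}$ in any direction. These two sizes agree when $k=d^{\kappa^*}$.

The difficulty is that the search also chooses the $k$ voters. A direct union bound over these choices loses a factor $\sqrt{d/k}$ and gives the larger threshold $(\nu+D)/(\gamma+D)$. Lemma S1 removes this loss. It assigns each voter a sensitivity to changes in the weight, and Bessel's inequality bounds the total sensitivity. The sum over all sets of voters is then an elementary symmetric polynomial controlled by that total.

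## 4 Sharpness of the Quota

No estimator can improve the threshold or the exponent.

**Theorem 3.** *There is a $p_0=p_0(D,\kappa)>0$ such that the following hold for $p\le p_0$.*

*(a) If $\kappa<\kappa^*$, there are $t>0$ and two laws in $\mathcal P$, not depending on $n$, with effects $t$ and $-t$, such that every estimator has error at least $t$ with probability at least $1/3$ under one of them. This remains true if $X$ and $\beta X+U$ are observed on all of $\mathcal D$.*

*(b) If $\kappa\ge\kappa^*$, then for all large $n$,*
$$\inf_{\tilde\beta_n}\ \sup_{\mathcal P}\ \mathbb P\big\{|\tilde\beta_n-\beta|\ge n^{-\rho}(\log n)^{-4}\big\}\ge1/3.$$

*Both parts hold with uniform sampling and Gaussian errors of known variance.*

For example, take $D=2$, $\nu=2$ and $\gamma=5$. The critical quota is $\sqrt d$. With order $d^{0.49}$ valid frequencies no method is consistent, although there are infinitely many valid voters. With order $d^{0.51}$, the estimator $\hat\beta_n$ converges at a polynomial rate. With a positive fraction, the rate is $n^{-1/4}$.

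The proof places one strong oscillation in the confounder at each scale. Multiplication by a weight copies the spectrum of the weight to the frequencies around each oscillation. Below the threshold, one smooth weight can then cancel the signal at a full quota of frequencies at every scale, for either of two effects. Above the threshold, this works up to a resolution that depends on $n$. At finer scales we insert exact zeros that the measurement error conceals.

## 5 Other Families of Bases

### 5.1 An explicit interval for any library

Consider a countable library, fixed in advance. Entry $a$ consists of real functions $h_{a,1},\dots,h_{a,d_a}$, an integer $2\le k_a\le d_a$ and a weight $\pi_a>0$, with $\sum_a\pi_a\le1$. Let $T_a(b)$ be the $k_a$-th smallest of the numbers $|\langle Y-bX,h_{a,j}\rangle_n|$. Let $\lambda_a^2$ be the smallest eigenvalue of the covariance matrix of $(\langle Z,h_{a,j}\rangle_n)_j$ given the locations. It can be computed from (2). For $\alpha\in(0,1)$, put
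$$\tilde r_n(b)=\inf_{a:\lambda_a>0}\ \frac{3T_a(b)}{\lambda_a}\left\{\frac1{\alpha\pi_a}\binom{d_a}{k_a}\right\}^{1/(k_a-1)}. \tag{6}$$
Let $\check\beta_n$ minimize $\tilde r_n$ to within $1/n$.

**Theorem 4.** *Under Assumption 1, for every $n$ and conditionally on any locations,*
$$\mathbb P\{|b-\beta|\le\tilde r_n(b)\text{ for all }b\}\ge1-\alpha.$$
*Moreover, if $\tilde r_n(\beta)=O_P(\delta_n)$ with $\delta_n\ge1/n$, then $\tilde r_n(\check\beta_n)$ and $|\check\beta_n-\beta|$ are both $O_P(\delta_n)$.*

For a basis with an unknown orientation, period or range, one additional vote per unknown parameter is enough.

**Corollary 1.** *Let $\theta$ range over a bounded subset of $\mathbb R^\ell$. Let $h_{\theta,1},\dots,h_{\theta,d}$ be continuous, linearly independent for each $\theta$, and Lipschitz in $\theta$ in the supremum norm. Suppose that Assumption 1 holds and that, for some $\theta$, there are $k\ge\ell+2$ indices with $\langle U,h_{\theta,j}\rangle=0$. There are libraries, not depending on $\theta$ or $k$, for which*
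$$\tilde r_n(\beta)=O_P\big(n^{-(k-1-\ell)/(2k-2)}\big).$$

For $\ell=0$, two valid functions give root-$n$ estimation.

### 5.2 Unknown deformations of space

Let $g_1,g_2,\dots$ be real $C^1$ functions, orthonormal in $L^2(\mathcal D)$, such that for every $d$
$$\sum_{j\le d}g_j^2\le Cd,\qquad \|\nabla g\|_2\le Cd^{1/D}\|g\|_2\quad\text{for }g\in\operatorname{span}(g_1,\dots,g_d). \tag{7}$$
Examples are tensor Fourier bases, cosine bases and smooth boundary-corrected wavelets. Following Sampson and Guttorp (1992), we allow unknown coordinates. Let $\Psi$ consist of the maps $\psi$ of $\mathcal D$ onto itself with $\|\psi-\mathrm{id}\|_{H^{\gamma+1}}\le B$ and $\sup_s\|\nabla\psi(s)-I\|\le1/2$.

**Theorem 5.** *Let Assumption 1 hold with $\nu<\gamma$, and let $\int U^2\le1$. Suppose there are $v\in\mathcal V$ and $\psi\in\Psi$ such that, for all $d\ge d_0$, at least $pd$ indices $j\le d$ satisfy $\langle U,v\,(g_j\circ\psi)\rangle=0$. There is a library, not depending on $(v,\psi,p,d_0)$, for which*
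$$\tilde r_n(\beta)=O_P\big(n^{-(\gamma-\nu)/(2\gamma+D)}\big),$$
*uniformly for fixed $p>0$ and $d_0$.*

For the real Fourier basis, this class contains the class of Assumption 2 with $\kappa=1$, after changing $p$ by a constant factor. Theorem 3 therefore shows that, for this basis and small $p$, the exponent is optimal and consistency is impossible when $\gamma<\nu$.

## 6 Conclusion and Discussion

Basis voting does not require the analyst to know the basis. Uncertainty about the basis raises the number of valid voters needed. Two suffice for a known basis and $\ell+2$ for a family with $\ell$ parameters. For an unknown smooth weight, the critical number is $d^{\kappa^*}$. A comparison of smoothness thus returns, but it is between the exposure and the basis, and it puts no limit on the roughness of the confounder.

Several limitations remain. The bounds in Theorems 2 and 3 differ by a logarithmic factor. At $\kappa=\kappa^*$ we exclude polynomial rates but do not decide consistency. The sharp quota for a vanishing share of voters is proved only for weighted Fourier frequencies. The intervals require $\nu$ and a lower bound on $\tau$, which should be treated as sensitivity parameters. Finally, the search over bases is nonconvex, and we provide neither an efficient algorithm nor a numerical study.

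---

# Supplementary Material

## S1 Notation and Standard Results

Constants $c,C$ may change from line to line and depend only on the fixed model parameters. We write $R_i=U(S_i)+\epsilon_i$ and $\hat f(j)=\int_{\mathcal D}f\bar e_j$. The norm $\|\cdot\|_2$ refers to Lebesgue measure. When the locations are fixed, we identify a function with its vector of values. We use the following facts.

**(F1)** For a centred Gaussian vector $(G_i)$, $\mathbb P(|G_i|\le x_i\text{ for all }i)\ge\prod_i\mathbb P(|G_i|\le x_i)$ (Šidák, 1967).

**(F2)** If $\Gamma$ is centred Gaussian, $h$ has Cameron–Martin norm $\|h\|_\Gamma$, and $E$ is a symmetric Borel set, then $\mathbb P(\Gamma\in h+E)\ge e^{-\|h\|_\Gamma^2/2}\,\mathbb P(\Gamma\in E)$ (see van der Vaart and van Zanten, 2008).

**(F3)** For $\gamma>D/2$, a ball of $H^\gamma$ on a cube or torus has a $\delta$-net of size at most $\exp(C\delta^{-D/\gamma})$ in the supremum norm, and hence in $L^2$ (Birman and Solomjak, 1967).

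**(F4)** Let $A$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $L$, with $\mu_-I\preceq\mathbb EA\preceq\mu_+I$. Then $\frac12\mu_-I\preceq A\preceq2\mu_+I$ with probability at least $1-2Ne^{-\mu_-/(8L)}$. Also $\mathbb E\|A\|\le2\mu_++L\log N$ (Tropp, 2015, Chapter 5).

**(F5)** A nonzero, nonnegative quadratic form $Q$ in a centred Gaussian vector satisfies $\mathbb P(Q>x\,\mathbb EQ)\le\sqrt2e^{-x/4}$. This follows from $\mathbb Ee^{Q/(4\mathbb EQ)}\le\sqrt2$, which holds by diagonalization and Jensen's inequality.

## S2 Supporting Lemmas

The first lemma shows that no weight can make many coefficients of a Gaussian field small, whatever fixed function is added to the field. The use of (F2) to bound the mass near a given weight is borrowed from the theory of Gaussian priors (van der Vaart and van Zanten, 2008).

**Lemma S1.** *There are $c_0>0$ and $n_0$, depending only on $(D,\gamma,B)$, with the following property. Let $n\ge n_0$ and let $(m,k)$ be admissible. Fix locations for which*
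$$(2B)^{-1}I\preceq(\langle e_l,e_j\rangle_n)_{|j|,|l|\le2^m}\preceq2BI. \tag{S1}$$
*Let $W=\sum_{|j|\le2^m}\xi_je_j$, and let $\mathcal L=\{x+\lambda y:\lambda\in\mathbb R\}$ for fixed $x,y\in\mathbb R^n$. With probability at least $1-2n^{-4}$,*
$$\sqrt{d_m}\,T_{m,k}(f)+k^{-\gamma/D}\|f\|_n\ge c_0\sqrt k\qquad\text{for all }f\in W+\mathcal L. \tag{S2}$$

*Proof.* Write $d=d_m$, $\delta=k^{-\gamma/D}$ and $\eta=c_0\sqrt{k/d}$. The constants $C$ below do not depend on $c_0$. We choose $c_0$ at the end, and then $n_0$. Admissibility gives
$$\delta^2d\le k/\log^2n,\qquad\delta\le1/\log n. \tag{S3}$$

*Step 1: a probability measure on weights.* Extend the functions in $\mathcal V$ to functions of period 2 in each coordinate, using a bounded linear extension operator on $H^\gamma$. Let $(\phi_l)_{l\ge1}$ be the real trigonometric basis of this larger torus, ordered by frequency. The coefficients of the extensions lie in an ellipsoid $\sum_ll^{2\gamma/D}v_l^2\le C$. By (F3), this ellipsoid has a $\delta$-net $\mathcal N$ in $L^2$, contained in the ellipsoid, with $|\mathcal N|\le e^{Ck}$.

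With independent standard normal variables $\zeta_l$, define
$$\Gamma=k^{-1/2}\sum_{l\ge1}(k+l)^{-\gamma/D}\zeta_l\phi_l .$$
Since $2\gamma>D$, we have $\sup_s\mathbb E\Gamma(s)^2\le C\delta^2$. If $v^0\in\mathcal N$ is within $\delta$ of $v\in\mathcal V$, then
$$\|v-v^0\|_\Gamma^2=k\sum_l(k+l)^{2\gamma/D}(v_l-v_l^0)^2\le Ck(k^{2\gamma/D}\delta^2+1)\le Ck.$$
Let $\Pi$ be the law on $\mathbb R^n$ of $\Gamma$ plus an independent uniform element of $\mathcal N$. By (F2), for every $v\in\mathcal V$ and every symmetric Borel set $E\subset\mathbb R^n$,
$$\Pi(v+E)\ge e^{-Ck}\,\mathbb P(\Gamma\in E). \tag{S4}$$

*Step 2: the sensitivity of each voter.* Define seminorms $\mu_j$ by $\mu_j(f)^2=\mathbb E_\Gamma|\langle\Gamma f,e_j\rangle_n|^2$. The upper bound in (S1) is a Bessel inequality, so
$$\sum_{j\in J_m}\mu_j(f)^2\le2B\,\mathbb E_\Gamma\|\Gamma f\|_n^2\le C\delta^2\|f\|_n^2. \tag{S5}$$
Put $w_j^2=20\log n\ \mathbb E\mu_j(W)^2$, and note that $\mathbb E\|W\|_n^2=2d+1$. Let $\Omega$ be the event that $\mu_j(W)\le w_j$ for all $j\in J_m$ and $\|W\|_n^2\le20(2d+1)\log n$. By (F5), $\mathbb P(\Omega^c)\le\sqrt2n^{-4}$. By (S3) and (S5),
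$$\sum_jw_j^2\le Ck/\log n,\qquad\text{and on }\Omega,\quad\delta^2\|W\|_n^2\le Ck/\log n. \tag{S6}$$

Let $\mathcal L_0$ be an $\eta$-net, in $\|\cdot\|_n$, of the segment $\{u\in\mathcal L:\delta\|u\|_n\le2c_0\sqrt k\}$. We can take $|\mathcal L_0|\le1+4\sqrt d/\delta$, which is at most $e^k$ because $k\ge\log^2n$. For $u\in\mathcal L_0$, put $\omega_j(u)=\mu_j(u)+w_j$. These numbers are nonrandom. For large $n$, (S5) and (S6) give
$$\sum_{j\in J_m}\{\eta^2+\omega_j(u)^2\}\le Cc_0^2k. \tag{S7}$$

*Step 3: one successful weight gives many.* For $u\in\mathcal L_0$ and $O\subset J_m$ with $|O|=k$, define the random set
$$\mathcal E_{u,O}=\Big\{v'\in\mathbb R^n:\ \min_iv'_i\ge\tfrac14,\ \ |\langle v'(W+u),e_j\rangle_n|\le5\eta\ \text{ for }j\in O\Big\}.$$
Suppose that $\Omega$ occurs and that some $f$ violates (S2). Then $T_{m,k}(f)<\eta$ and $\delta\|f\|_n<c_0\sqrt k$. By (S6), $f-W$ lies in the segment above, so it is within $\eta$ of some $u\in\mathcal L_0$. Since weights are bounded by 2, there are $v\in\mathcal V$ and $O$ with $|\langle v(W+u),e_j\rangle_n|\le3\eta$ for $j\in O$.

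Let $E$ be the set of $g\in\mathbb R^n$ such that $\max_i|g_i|\le1/4$ and, for each $j\in O$, the real and imaginary parts of $\langle g(W+u),e_j\rangle_n$ lie in $[-\eta,\eta]$. Then $v+E\subset\mathcal E_{u,O}$.

We bound $\mathbb P_\Gamma(\Gamma\in E)$ by (F1). By (S3), the first $n$ constraints contribute at least $(1-2e^{-c\log^2n})^n\ge1/2$. Each of the two constraints for $j\in O$ involves a centred normal variable with standard deviation at most $\mu_j(W+u)\le\omega_j(u)$. It therefore contributes at least $\frac12\eta\{\eta^2+\omega_j(u)^2\}^{-1/2}$. With (S4), we obtain
$$\Pi(\mathcal E_{u,O})\ge e^{-Ck}\prod_{j\in O}\frac{\eta^2}{\eta^2+\omega_j(u)^2}. \tag{S8}$$

*Step 4: summing over sets of voters.* Fix $v'$ with $\min_iv_i'\ge1/4$. In the real trigonometric basis of frequencies $|j|\le2^m$, the coefficients of $W$ form a standard normal vector. The empirical coefficients of $v'W$ are obtained by multiplying this vector by the Gram matrix weighted by $v'$. By (S1), this symmetric matrix is at least $I/(8B)$. Any $2k$ of these coefficients thus have covariance at least $I/(8B)^2$, and joint density at most $C^k$. Hence $\mathbb P(v'\in\mathcal E_{u,O})\le(C\eta^2)^k$.

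Fubini's theorem gives $\mathbb E\,\Pi(\mathcal E_{u,O})\le(C\eta^2)^k$. By Markov's inequality, for fixed $(u,O)$ the event (S8) has probability at most $C^k\prod_{j\in O}\{\eta^2+\omega_j(u)^2\}$. By (S7),
$$\sum_{|O|=k}\ \prod_{j\in O}\{\eta^2+\omega_j(u)^2\}\le\frac{(Cc_0^2k)^k}{k!}\le(eCc_0^2)^k.$$
Summing also over $u\in\mathcal L_0$, we find that (S2) fails with probability at most $\sqrt2n^{-4}+(Cc_0^2)^k$. Choose $c_0$ with $Cc_0^2\le e^{-1}$ and use $k\ge\log^2n$. ∎

The next lemma constructs a weight that creates valid frequencies. For $M\in\mathbb N\cup\{\infty\}$, let $j_m=(2^{m-1},0,\dots,0)$ and
$$V_M=\sum_{m=1}^M\frac{e_{j_m}+e_{-j_m}}{8m^2},\qquad \chi=\frac{\kappa(2\gamma+D)-(2\nu+D)}D,$$
$$\Sigma_M=\sum_{m=1}^Mm^5\big(d_m^{\chi}+d_m^{-2\gamma(1-\kappa)/D}\big).$$
The function $V_M$ is continuous, and $\|V_M\|_\infty<1/2$.

**Lemma S2.** *Let $p\le p_0(D,\kappa)$. Let $F$ be real, continuous and periodic, with*
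$$\|F\|_\infty\le C_1t,\qquad|\hat F(j)|\le C_1t\,(1\vee|j|)^{-\nu-D/2}\sqrt{\log(2+|j|)}\quad\text{for all }j. \tag{S9}$$
*There is a $c>0$, not depending on $t$, $M$ or $F$, such that if $t^2\Sigma_M\le c$, then some $v\in\mathcal V$, depending measurably on $F$, has these properties:*

*(i) $\hat v(0)=1$ and $\sum_l|\hat v(l)|\le2$. Every other frequency $l$ of $v$ has odd second coordinate and $|l|\le2^{M-4}$.*

*(ii) For each $m\le M$, the Fourier coefficients of $v(V_M+F)$ vanish at $q_m$ frequencies $j\in J_m$ with $|j|\le\frac9{16}2^m$.*

*Proof.* Let $\Lambda=\{l\in\mathbb Z^D:l_2\text{ is odd},\ l_2>|l_1|\}$, listed by increasing $|l|$. Its $N$-th element has norm at most $CN^{1/D}$. Cut the list into consecutive blocks $\Lambda_m$ of sizes $q_m$. Since $\sum_{m'\le m}q_{m'}\le Cpd_m^\kappa$, for small $p_0$ we have
$$|l|\le C(pd_m^\kappa)^{1/D}\le2^{m-4}\qquad(l\in\Lambda_m). \tag{S10}$$

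Let $v$ be real with $\hat v(0)=1$ and all other frequencies in $\pm\Lambda$. Take $l\in\Lambda_m$ with $m\le M$, and a frequency $j'\ne j_m$ of $V_M$. The first coordinate of $j_m+l-j'$ has absolute value at least $2^{m-2}-2^{m-4}>|l_2|$. So $j_m+l-j'$ is not a frequency of $v$, and
$$\widehat{vV_M}(j_m+l)=\hat v(l)/(8m^2). \tag{S11}$$

Define a real-linear operator $A$ on real periodic functions in $H^\gamma$ by
$$\widehat{Ag}(l)=-8m^2\,\widehat{gF}(j_m+l)\qquad(l\in\Lambda_m,\ m\le M).$$
The coefficients at $-l$ are the conjugates, and all others are zero. By (S11), any solution of $v=1+Av$ satisfies (ii) at the frequencies $j_m+\Lambda_m$.

To bound $A$, fix $m$ and write $g=g'+g''$, where $g'$ contains the frequencies of norm at most $2^{m-3}$. For $l\in\Lambda_m$, the coefficient $\widehat{g'F}(j_m+l)$ involves only frequencies of $F$ with norm between $2^{m-2}$ and $2^m$. Since $\gamma>D/2$, we have $\sum_l|\hat g(l)|\le C\|g\|_{H^\gamma}$. Thus (S9) gives
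$$|\widehat{g'F}(j_m+l)|\le Ct\tau_m\sqrt m\,\|g\|_{H^\gamma},\qquad\|g''F\|_2\le Ct2^{-m\gamma}\|g\|_{H^\gamma}.$$
Using (S10), and Parseval's identity for $g''F$,
$$\|Ag\|_{H^\gamma}^2\le Ct^2\|g\|_{H^\gamma}^2\sum_{m\le M}m^4d_m^{2\kappa\gamma/D}\big(m\,d_m^\kappa\tau_m^2+2^{-2m\gamma}\big)\le Ct^2\Sigma_M\|g\|_{H^\gamma}^2.$$
For small $c$ the series $v=\sum_{i\ge0}A^i1$ converges and solves $v=1+Av$, with $\|v-1\|_{H^\gamma}\le C\sqrt c$. Decreasing $c$ if necessary gives $v\in\mathcal V$ and (i). ∎

The last lemma hides an atom under Gaussian noise. Matching Fourier transforms on a bounded set is a standard device for this purpose (Cai and Jin, 2010; Kotekal and Gao, 2025). Identify $\mathbb C$ with $\mathbb R^2$, and let $\varphi_s$ be the probability density proportional to $s^{-2}(1+|z|/s)^{-5}$.

**Lemma S3.** *There are absolute constants $c_1,C>0$ with the following property. If $0<\Delta\le s$ and $|z_0-z_1|\le s$, there is a probability measure $Q$ with an atom of mass $c_1\Delta^2/s^2$ at $z_1$ and with $\int|z-z_0|^2dQ\le Cs^2$. For every $\eta\ge\Delta$, the convolutions of $Q$ and of $\varphi_s(\cdot-z_0)$ with $N(0,\eta^2I_2)$ are within $Ce^{-\eta^2/(4\Delta^2)}$ in total variation.*

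*Proof.* Fix a real Schwartz function $K$ whose Fourier transform $\tilde K(\omega)=\int K(z)e^{\mathrm i\omega\cdot z}dz$ equals 1 on the unit disc. Set
$$Q(dz)=\varphi_s(z-z_0)\,dz+c_1\frac{\Delta^2}{s^2}\Big\{\delta_{z_1}(dz)-\Delta^{-2}K\Big(\frac{z-z_1}\Delta\Big)dz\Big\}.$$
Its total mass is one. Since $\Delta\le s$ and $|z_0-z_1|\le s$,
$$s^{-2}\big|K\{(z-z_1)/\Delta\}\big|\le C\varphi_s(z-z_1)\le2^5C\varphi_s(z-z_0).$$
For small $c_1$, the density of the continuous part of $Q$ therefore lies between $0$ and $2\varphi_s(z-z_0)$. This proves positivity and the moment bound.

Rescale so that $\eta=1$. Up to a translation and a factor of at most one, the difference of the two convolutions is the function $f$ with $\tilde f(\omega)=\{1-\tilde K(\Delta\omega)\}e^{-|\omega|^2/2}$. This transform vanishes for $|\omega|\le1/\Delta$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
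$$\|f\|_1\le C\|(1+|z|^2)f\|_2\le C\|\tilde f\|_{H^2}\le Ce^{-1/(4\Delta^2)}.\qquad∎$$

## S3 Proofs of Theorems

### S3.1 Proof of Theorem 1

The Gram matrix in (S1) is a sum of $n$ independent positive semidefinite matrices of norm $(2d_m+1)/n$. Its mean lies between $I/B$ and $BI$. By (F4), (S1) fails with probability at most $Cn\,e^{-c\log^2n}$ for each admissible $m$.

Fix an admissible pair and locations satisfying (S1). Each coefficient of $Z$ with $|j|\le2^m$ has standard deviation at least $\tau\tau_m$. We may therefore write $Z=\tau\tau_mW+Z'$, where $W$ is as in Lemma S1 and is independent of $(Z',X_0,R)$. Condition on the latter. For every $b\ne\beta$,
$$\frac{Y-bX}{(\beta-b)\tau\tau_m}=W+\frac{X_0+Z'}{\tau\tau_m}+\frac{R}{(\beta-b)\tau\tau_m}.$$
All these vectors lie in $W+\mathcal L$ for one fixed $\mathcal L$. Both terms on the left of (S2) are absolutely homogeneous in $f$. So, with probability at least $1-2n^{-4}$, the ratio in (5) is at least $c_0\tau|b-\beta|$ for all $b$. There are at most $n^2$ admissible pairs, and a union bound proves the theorem with $C_*=1/c_0$. ∎

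### S3.2 Proof of Theorem 2

Choose $m$ with $d_m\asymp n^{D/(2\kappa\gamma+D)}$, and let $k=\lceil q_m/2\rceil$. Since $\kappa>\kappa^*$, we have $k^{1+2\gamma/D}\ge c\,d_m^{1+2\nu/D}$. Hence $(m,k)$ is admissible for large $n$.

Condition on the fields. Take $v$ and a set $O$ of $q_m$ valid frequencies from Assumption 2. For $j\in O$, the coefficient $\langle R,ve_j\rangle_n$ has mean zero and second moment at most $4(B+\sigma^2)/n$. At least $q_m/2$ of these coefficients have modulus at least $T_{m,k}(R)$. Therefore
$$\mathbb E\,T_{m,k}(R)^2\le\frac2{q_m}\sum_{j\in O}\mathbb E|\langle R,ve_j\rangle_n|^2\le C/n.$$
Also $\mathbb E\|R\|_n^2\le B+\sigma^2$. Our choice of $m$ gives $d_m/n\asymp k^{-2\gamma/D}$, so
$$\mathbb E\,r_n(\beta)^2\le C\,\frac{d_m/n+k^{-2\gamma/D}}{\tau_m^2k}\le Cd_m^{-\chi}\le Cn^{-2\rho}.$$
The first claim follows from $r_n(\hat\beta_n)\le r_n(\beta)+1/n$ and $\rho<1/2$. The second follows from Theorem 1 and Markov's inequality. ∎

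### S3.3 Proof of Theorem 3

Take $f_S=1$ and independent $N(0,\sigma^2)$ errors. We start from a Gaussian symmetry of the kind used by Reiersøl (1950). Let $Z_1,Z_2$ be independent copies of (2), let $V$ be independent of both, and put $X=Z_1+Z_2$. Then
$$tX+(V-2tZ_2)=-tX+(V+2tZ_1). \tag{S12}$$
The left side has effect $t$ and satisfies Assumption 1 with $(X_0,Z)=(Z_2,Z_1)$. The right side has effect $-t$ and satisfies it with $(X_0,Z)=(Z_1,Z_2)$. The data are the same. In each case the confounder is $V+F$, where $F=\mp2tX_0$.

For each sign we will modify the confounder so that Assumption 2 holds. The modification uses only $X_0$ and independent randomness, so Assumption 1 is preserved. We will show that it changes the law of the data by at most $1/8$ in total variation. The two resulting laws are then within $1/4$ of each other. Under one of them, any estimator has error at least $t$ with probability at least $3/8$, which is enough.

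The field (2) has continuous paths. By this fact, Gaussian tail bounds and a union bound, we can fix $C_1$ so that the event $\mathcal G$ on which (S9) holds has probability at least $0.99$.

**Part (a).** Suppose first that $\kappa<1$. Since $\chi<0$, we have $\Sigma_\infty<\infty$. Take $V=V_\infty$ and a small fixed $t>0$. On $\mathcal G$ we have $\|V+F\|_2\le1$, and Lemma S2 shows that $V+F$ meets the quota at every scale. Set $U=V+F$ on $\mathcal G$ and $U=0$ otherwise.

If $\kappa=1$, then $\gamma<\nu$, so $\mathbb E\|F\|_{H^\gamma}^2\le Ct^2$. Take $V=1/2$. The space $H^\gamma$ is a Banach algebra. Thus for small $t$, with probability at least $0.99$, we have $v=(1+2F)^{-1}\in\mathcal V$ and $\|V+F\|_2\le1$. On this event $v(V+F)=1/2$, so every frequency is valid. Set $U=V+F$ on this event and $U=0$ otherwise.

In both cases the entire fields are unchanged with probability at least $0.99$. This proves (a).

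**Part (b).** Choose $M$ with $d_M\asymp n^{D/(2\kappa\gamma+D)}$, and put
$$t=n^{-\rho}(\log n)^{-4},\qquad M'=M+\lceil\nu^{-1}\log_2n\rceil.$$
Since $\chi\ge0$ and $d_M^\chi\asymp n^{2\rho}$, we have $t^2\Sigma_M\le C(\log n)^{-2}$. Hence Lemma S2 applies on $\mathcal G$ for large $n$. Let $v$ be the weight it provides.

For $M<m\le M'$, let $E_m$ be the set of frequencies in $J_m\setminus J_{m-1}$ with even second coordinate. Then $|E_m|\ge cd_m$, and $E=\bigcup_mE_m$ has at most $n^C$ elements. Define
$$s_m=t\tau_m\log n,\qquad\Delta_m=s_md_m^{(\kappa-1)/2},\qquad\eta_m=\Delta_m\log n.$$
In (S12), take
$$V=V_M+\sum_{j\in E}2\operatorname{Re}(y_je_j),$$
where the $y_j$ are independent, with density $\varphi_{s_m}$ for $j\in E_m$.

*Step 1: truncation.* Replace $F$ in the confounder by its truncation $F^\flat$ to frequencies $|j|\le2^{M'}$. Given the fields and locations, this shifts the mean of a Gaussian vector. The cost in total variation is at most
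$$C\big(n\,\mathbb E\|F-F^\flat\|_2^2\big)^{1/2}\le C\sqrt n\,2^{-M'\nu}=o(1).$$

*Step 2: inserting zeros at fine scales.* Condition on $X_0$ in $\mathcal G$. The coefficients $u_j$ of the confounder at $j\in E_m$ are independent, with densities $\varphi_{s_m}(\cdot-\hat F(j))$. All coefficients outside $\pm E$ are fixed.

If $j\in E$ and $l\ne0$ is a frequency of $v$, then $j-l$ has odd second coordinate. It is thus neither in $\pm E$ nor a frequency of $V_M$. Consequently, whatever the values of $(u_j)_{j\in E}$,
$$\widehat{vU}(j)=u_j-z_j,\qquad z_j:=-\sum_{l\ne0}\hat v(l)\,\widehat{F^\flat}(j-l).$$
By (S9) and Lemma S2(i), for $j\in E_m$ and large $n$,
$$|z_j|+|\hat F(j)|\le Ct\tau_m\sqrt m\le s_m.$$
Now draw the $u_j$ independently from the measures of Lemma S3, with $s=s_m$, $\Delta=\Delta_m$, centre $\hat F(j)$ and atom at $z_j$. Each $j\in E_m$ is then valid with probability $c_1d_m^{\kappa-1}$.

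*Step 3: the quota holds at every scale.*

- For $m\le M$, the coefficients in Lemma S2(ii) involve only frequencies of the confounder with norm at most $\frac{10}{16}2^M$. These were not changed, so the quota holds.
- For $M<m\le M'$, the number of valid frequencies in $E_m$ is binomial with mean at least $cd_m^\kappa$. This mean is at least $2q_m$ for small $p_0$. All these quotas hold except with probability $\sum_{m>M}e^{-cd_m^\kappa}=o(1)$.
- For $m>M'$, the function $vU$ has no frequency of norm above $\frac{17}{32}2^m$. A fixed positive fraction of $J_m$ is therefore valid, and the quota holds for small $p_0$.

Moreover, $\|V_M+F^\flat\|_2\le1/2+C_1t$ and
$$\sum_{j\in E}\mathbb E|u_j-\hat F(j)|^2\le C\sum_{m>M}d_ms_m^2=o(1).$$
So $\|U\|_2\le1$ with probability $1-o(1)$. Set $U=0$ if $\mathcal G$, a quota or this norm bound fails. Assumption 2 then holds almost surely, at a cost of $0.01+o(1)$ in total variation.

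*Step 4: the errors conceal Step 2.* Our choices give
$$t^2\tau_M^2d_M^{\kappa-1}\asymp(\log n)^{-8}d_M^{-1-2\kappa\gamma/D}\asymp n^{-1}(\log n)^{-8}.$$
Both $\eta_m^2$ and $d_m\eta_m^2$ decay geometrically in $m$, up to constants. Hence
$$\max_m\eta_m^2\le\frac C{n\log^4n},\qquad\sum_md_m\eta_m^2\le\frac{Cd_M}n. \tag{S13}$$

Let the $\zeta_j$ be independent standard normal vectors in $\mathbb R^2=\mathbb C$, and put
$$G=\sum_m\sum_{j\in E_m}2\eta_m\operatorname{Re}(\zeta_je_j).$$
Its vector of values is $H\zeta$, where $H$ has $n$ independent rows. Each row has squared norm $4\sum_m|E_m|\eta_m^2$ and a diagonal second moment matrix with entries $2\eta_m^2$. By (F4) and (S13),
$$\mathbb E\|H^\top H\|\le C(\log n)^{-4}+Cd_M(\log n)/n=o(1).$$
Thus $HH^\top\preceq\sigma^2I$ with probability $1-o(1)$.

For such locations, the error vector has the law of $H\zeta$ plus an independent Gaussian vector. Given $X_0$, $Z$ and the locations, the data are then a randomized function of $(u_j+\eta_m\zeta_j)_{j\in E}$. This function is the same before and after Step 2. By Lemma S3, Step 2 changes the conditional law of the data by at most $C|E|e^{-(\log n)^2/4}=o(1)$.

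The total change is at most $0.01+o(1)\le1/8$ for large $n$. ∎

### S3.4 Proof of Theorem 4

Condition on $X_0$, $R$ and the locations. Fix an entry $a$ with $\lambda_a>0$ and a set $O$ of $k=k_a$ indices. Write $A_Of=(\langle f,h_{a,j}\rangle_n)_{j\in O}$. Let $P$ be the orthogonal projection onto a $(k-1)$-dimensional subspace orthogonal to $A_OR$. For every $b$,
$$PA_O(Y-bX)=(\beta-b)PA_OX.$$
On that subspace, $PA_OX$ is Gaussian with covariance at least $\lambda_a^2I$. The unit ball of $\mathbb R^N$ has volume at most $(2\pi e/N)^{N/2}$, so
$$\mathbb P\big(\|PA_OX\|\le x\lambda_a\sqrt k\big)\le\big\{x\sqrt{ek/(k-1)}\big\}^{k-1}\le(3x)^{k-1}.$$
Choose $x=x_a$ to make the right side equal to $\alpha\pi_a/\binom{d_a}{k_a}$. With probability at least $1-\alpha$, none of these events occurs for any $(a,O)$. For any $b$, taking $O$ to index the $k$ smallest coefficients then gives $\sqrt k\,T_a(b)\ge|b-\beta|x_a\lambda_a\sqrt k$. This is the first claim.

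Replacing $\alpha$ by $\alpha'<\alpha$ multiplies (6) by at most $\alpha/\alpha'$. So with probability at least $1-\alpha'$,
$$|\check\beta_n-\beta|\le(\alpha/\alpha')\,\tilde r_n(\check\beta_n)\le(\alpha/\alpha')\{\tilde r_n(\beta)+1/n\}.$$
This proves the second claim. ∎

*Proof of Corollary 1.* Use an $n^{-1/2}$-net of the parameter set and all values of $k_a$ from $2$ to $d$, with equal weights. Then $\pi_a\ge cn^{-\ell/2}$. Condition on the fields, and take the entry with $k_a=k$ at the net point nearest to the true $\theta$. The $k$ relevant coefficients of $R$ have mean $O(n^{-1/2})$ and variance $O(n^{-1})$, so $T_a(\beta)=O_P(n^{-1/2})$.

By the law of large numbers for V-statistics, the matrix defining $\lambda_a^2$ converges in probability to the covariance of $(\langle Z,h_{\theta,j}\rangle)_j$. This limit is positive definite, because the $f_Sh_{\theta,j}$ are linearly independent and every coefficient in (2) has positive variance. Substitution in (6) gives the rate. ∎

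### S3.5 Proof of Theorem 5

For each $d\ge2$, take supremum-norm nets within $\mathcal V$ and $\Psi$, of radii $d^{-\gamma/D}$ and $d^{-(\gamma+1)/D}$ respectively. By (F3), the number $N_d$ of pairs $(v',\psi')$ is at most $e^{Cd}$. For each pair and each $2\le k\le d$, include the functions $h_j'=v'(g_j\circ\psi')$, $j\le d$, with weight $1/(d^3N_d)$. These weights sum to less than one.

Condition on the fields. Consider the entry $a$ with $d\asymp n^{D/(2\gamma+D)}$, $k=\lceil pd/2\rceil$ and the pair nearest to $(v,\psi)$. The last factor in (6) is bounded for this entry. It remains to bound $T_a(\beta)$ and $\lambda_a$.

*Step 1: the votes.* Let $g$ be a unit vector in the span of $g_1,\dots,g_d$. Every convex combination of $\psi$ and $\psi'$ maps $\mathcal D$ injectively into itself, with Jacobian at least $2^{-D}$. Integrating along these combinations and using (7) gives
$$\|v'(g\circ\psi')-v(g\circ\psi)\|_2\le C\|v'-v\|_\infty+C\|\psi'-\psi\|_\infty\|\nabla g\|_2\le Cd^{-\gamma/D}.$$
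By duality, the set $O$ of valid indices $j\le d$ satisfies $\sum_{j\in O}\langle U,h_j'\rangle^2\le Cd^{-2\gamma/D}\le Cd/n$. By the first bound in (7), the variances of the $\langle R,h_j'\rangle_n$ sum to at most $Cd/n$. Since $|O|\ge pd$, the order-statistic argument of Section S3.2 gives $\mathbb E\,T_a(\beta)^2\le C/n$.

*Step 2: the exposure variation.* Put $G=g\circ\psi'$ and $h=v'G$. Then $\|G\|_2\asymp1$ and $\|G\|_{H^1}\le Cd^{1/D}$. Let $P_N$ be the projection onto frequencies $|l|\le N$. The periodic and non-periodic $H^{1/4}$ norms are equivalent, so interpolation gives
$$\|G-P_NG\|_2\le C(d^{1/D}/N)^{1/4}.$$
Take $N$ to be a sufficiently large constant multiple of $d^{1/D}$. Then
$$\|P_N(f_Sh)\|_2\|G\|_2\ge\int f_Sv'G\,P_NG\ge\frac{\|G\|_2^2}{2B}-2B\|G\|_2\|G-P_NG\|_2\ge c.$$
Thus the matrix $(\langle h_j',e_l\rangle)_{|l|\le N,\,j\le d}$ has smallest singular value at least $c$.

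The empirical version of this matrix differs from it by an expected squared Frobenius norm of at most $CN^Dd/n\le Cd^2/n$. This tends to zero because $\gamma>D/2$. By (2), the variance of $\langle Z,h\rangle_n$ given the locations is at least
$$\tau^2N^{-2\nu-D}\sum_{|l|\le N}|\langle h,e_l\rangle_n|^2.$$
Hence $\lambda_a\ge cd^{-\nu/D-1/2}$ with probability tending to one.

Combining the two steps,
$$\tilde r_n(\beta)=O_P\big(n^{-1/2}d^{\nu/D+1/2}\big)=O_P\big(n^{-(\gamma-\nu)/(2\gamma+D)}\big).$$
All bounds are uniform over the stated class. ∎
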